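# Distribution-Free Causal Structure Learning with Continuous Variables: An Exact Criterion for Consistency

Claude

*Autonomous unpublished manuscript*

Technical Report

**Abstract.** We determine which properties of a causal directed acyclic graph (DAG) can be estimated consistently from i.i.d. data when the only distributional assumption is that the DAG is a perfect map. Each variable is real-valued or integer-valued, with infinite ranges and zero probabilities allowed, and the DAG is known to lie in an arbitrary given class. A property can be estimated if and only if it agrees on any two nested models of the class that have the same *d*-separations given sets of integer-valued variables. With real variables and no prior knowledge, exactly the functions of the marginal independences can be learned. If the number of arcs is known, the whole Markov equivalence class can be learned. When all variables are real, the criterion also holds with hidden variables, and it is unchanged if densities must be continuous and arbitrarily close to uniform.

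## 1 Introduction

The basic guarantee of a causal discovery algorithm is that its output becomes correct as the sample grows. For multinomial and Gaussian data, the PC algorithm has this property whenever the distribution is DAG-isomorphic (Spirtes *et al.*, 1993), although the convergence is not uniform (Robins *et al.*, 2003).

General continuous data are harder. In their report on Total Conditioning (TC), Pellet and Elisseeff observe that most algorithms need discrete variables or limit which variables can be continuous, and that a satisfactory general test of conditional independence (CI) is missing. They assume a Gaussian model, find the moral graph by regression, and then remove its spurious links. Margaritis (2005) aims at a distribution-free method, at a much higher cost. Both works raise the same question: how much of a causal graph can be learned with no assumption on the form of the distribution?

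A single CI statement is known to be hard to test. Shah and Peters (2020) show that a test valid at all continuous null distributions has no power. Boeken *et al.* (2026) rule out consistent finite-precision tests in the absence of regularity assumptions. These results do not settle our question. A structure learner may assume a perfect map, may have prior knowledge, and need not test statements one at a time. As we shall see, this sometimes lets it recover the whole equivalence class.

This report answers the question with a graphical criterion that covers every property of the graph, every class of candidate graphs, and every choice of which variables are continuous. Section 2 fixes the notation. Section 3 states the criterion and gives an algorithm that attains it. We draw consequences in section 4, discuss earlier work and limitations in section 5, and conclude in section 6. The proofs are in the appendix.

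## 2 Background

### 2.1 Causal Models

Let $\mathbf V$ be a set of $d$ nodes, with a variable $X_v$ at each node. The variables in a given set $\mathbf D\subseteq\mathbf V$ take integer values and are called *discrete*. The others take real values and are called *continuous*.

A *statement* is a triple $(x,y\mid\mathbf S)$ with $x\ne y$ and $\mathbf S\subseteq\mathbf V\setminus\{x,y\}$. We write $I(P)$ for the statements that hold as conditional independences in a distribution $P$, and $I(G)$ for those that hold as *d*-separations in a DAG $G$. We put

$$I_{\mathbf D}(G)=\{(x,y\mid\mathbf S)\in I(G):\mathbf S\subseteq\mathbf D\}.$$

Here $x$ and $y$ may be of either type. If $\mathbf D=\emptyset$, this is the set of marginal independences.

**Definition 2.1 (Perfect map)** *$P$ is* Markov *to $G$ if $I(G)\subseteq I(P)$. It is* faithful *to $G$, and $G$ is a* perfect map *of $P$, if $I(G)=I(P)$.*

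Graphs have node set $\mathbf V$ unless we explicitly allow *hidden nodes*. In that case $I(G)$, $I(P)$ and faithfulness refer only to statements within $\mathbf V$. We write $\mathbf{Pa}$ for parents and $\mathbf{An}$ for ancestors. Every node is its own ancestor and descendant.

### 2.2 Consistency

Prior knowledge is a nonempty class $\mathcal C$ of DAGs. A *question* is a map $\varphi$ from $\mathcal C$ to a finite set. Examples are the equivalence class, the moral graph, and the presence of one link. An *estimator* is a sequence of measurable functions $T_n$ of $n$ i.i.d. observations.

**Definition 2.2 (Learnable question)** *The question $\varphi$ is* learnable *on $\mathcal C$ if some estimator satisfies $P^n(T_n=\varphi(G))\to1$ for every $G\in\mathcal C$ and every $P$ faithful to $G$.*

No uniformity, rate or computational bound is required.

### 2.3 Known Results

We use standard properties of *d*-separation. In particular, a discrete distribution is Markov to $G$ exactly when it factorizes along $G$ (Lauritzen, 1996), and two DAGs have the same *d*-separations exactly when they share their skeleton and V-structures (Verma and Pearl, 1990). We also use two theorems.

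- **Meek (1995).** For every DAG, almost every binary Bayesian network on it is faithful. Dependence is an open condition, so a faithful network can be chosen with positive rational probabilities.
- **Chickering (2002, Theorem 4).** If $G,H$ are DAGs on $\mathbf V$ with $I(H)\subseteq I(G)$, then a sequence of DAGs leads from $G$ to $H$ in which each step adds one arc or reverses a covered arc. Such a reversal leaves the *d*-separations unchanged.

## 3 A Criterion for Consistent Causal Discovery

### 3.1 Silent Extensions

**Definition 3.1 (Silent extension)** *$H$ is a* silent extension *of $G$, written $G\preceq H$, if*

$$I(H)\subseteq I(G)\qquad\text{and}\qquad I_{\mathbf D}(H)=I_{\mathbf D}(G).$$

Thus $H$ is the larger model, and every independence it gives up has a continuous variable in its conditioning set.

**Theorem 3.2** *Let $\mathbf D\subseteq\mathbf V$, let $\mathcal C$ be a class of DAGs on $\mathbf V$, and let $\varphi$ be a question. The following are equivalent.*

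1. *$\varphi(G)=\varphi(H)$ for all $G,H\in\mathcal C$ with $G\preceq H$.*
2. *Some estimator almost surely equals $\varphi(G)$ for all large $n$, for every $G\in\mathcal C$ and every $P$ faithful to $G$.*
3. *$\varphi$ is learnable on $\mathcal C$.*
4. *$\varphi$ is learnable on $\mathcal C$ when $P$ is known to have a density with respect to counting measure on the discrete variables and Lebesgue measure on the others.*

The main step is to show that $G$ can imitate each of its silent extensions. A continuous variable can carry a message in digits that a given estimator barely uses, whereas the value of a discrete variable is always exposed. The equality $I_{\mathbf D}(H)=I_{\mathbf D}(G)$ turns out to supply the paths needed to pass the message through discrete variables in encrypted form.

### 3.2 Comparison Algorithm

For sufficiency, we test the statements with discrete conditioning sets and only compare the others.

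The *level-$k$ cells* of $\mathbb R$ are the half-open dyadic intervals of length $2^{-k}$ in $[-k,k)$, together with one unbounded cell containing the rest. For $s=(x,y\mid\mathbf S)$, define

$$\Delta_k(s;P)=\sum_{j=1}^k2^{-j}\sum_{a,b,c}\left|P(a,b,c)-\frac{P(a,c)P(b,c)}{P(c)}\right|.\tag{1}$$

Here $a$ and $b$ range over the level-$j$ cells of $X_x$ and $X_y$, and $c$ ranges over products of bounded level-$k$ cells for $X_{\mathbf S}$. Terms with $P(c)=0$ are zero.

Let $k_n\to\infty$ so slowly that, for large $n$, $\mathbb R^d$ has at most $\log n$ product cells of level $k_n$. The algorithm has three steps.

1. For each statement $s$, compute $\hat\Delta(s)=\Delta_{k_n}(s;\hat P_n)$ from the empirical distribution $\hat P_n$.
2. Keep the graphs $H\in\mathcal C$ for which $I_{\mathbf D}(H)$ is exactly the set of statements with $\mathbf S\subseteq\mathbf D$ and $\hat\Delta(s)\le n^{-1/4}$.
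3. Return a kept graph that minimizes $\max_{s\in I(H)}\hat\Delta(s)$, where an empty maximum is zero. If none was kept, return any member of $\mathcal C$.

**Proposition 3.3** *If $P$ is faithful to $G\in\mathcal C$, then almost surely the output is a silent extension of $G$ for all large $n$. Hidden nodes are allowed.*

This one algorithm therefore answers every learnable question.

### 3.3 Regular Densities and Hidden Variables

When all variables are continuous, the obstruction appears even among very regular distributions, and it is typical among them.

Identify $[0,1)$ with the circle. Let $\mathcal K(G)$ be the set of tuples $\kappa=(\kappa_w)$ of positive continuous conditional densities $\kappa_w(\theta_w\mid\theta_{\mathbf{Pa}(w)})$, one for each node of $G$, with every coordinate on the circle. Under the supremum norm, $\mathcal K(G)$ is an open subset of a complete metric space, so it is a Baire space. Let $p_\kappa$ be the margin of $\prod_w\kappa_w$ on $\mathbf V$.

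**Theorem 3.4** *Let $\mathbf D=\emptyset$ and $G\preceq H$, with hidden nodes allowed. Let $\mathcal B$ be a set of positive continuous densities on the $d$-torus that is relatively open in the supremum norm. Suppose that $P^n(T_n=a)\to1$ for every density in $\mathcal B$ that is faithful to $H$.*

*Then for all $\kappa$ in a comeager subset of $\{\kappa\in\mathcal K(G):p_\kappa\in\mathcal B\}$, the density $p_\kappa$ is faithful to $G$ and*

$$\limsup_{n\to\infty}P_\kappa^n(T_n=a)=1.$$

Take $\mathcal B=\{p:1-\varepsilon<p<1+\varepsilon\}$, which contains the uniform density, and $a=\varphi(H)$. With Proposition 3.3 we obtain the following.

**Corollary 3.5** *If $\mathbf D=\emptyset$, condition 1 of Theorem 3.2 characterizes learnability also for classes of DAGs with hidden nodes. For every $\varepsilon>0$, it remains necessary when the data are known to have a continuous density on $[0,1]^d$ with values in $(1-\varepsilon,1+\varepsilon)$.*

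## 4 Consequences

We begin with the case of no prior knowledge.

**Corollary 4.1** *Let $\mathbf D=\emptyset$, and let $\mathcal C$ be the class of all DAGs, with or without hidden nodes. A question is learnable if and only if its answer is determined by the marginal independences between pairs of variables.*

In this setting, nothing can be learned beyond what PC finds with the empty conditioning set. A small amount of prior knowledge changes this completely.

**Corollary 4.2** *For any $\mathbf D$, and without hidden nodes, the Markov equivalence class is learnable on each of the following classes:*

1. *the DAGs with a given number of arcs, and hence those with a given skeleton;*
2. *the DAGs whose skeleton is a forest;*
3. *the DAGs in which no continuous variable has a child.*

Running the algorithm once for each possible number of arcs thus gives a list of $\binom d2+1$ equivalence classes that eventually contains the true one. What cannot be done in general is to choose from this list, which is the task usually given to a significance level or a sparsity penalty.

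The criterion also applies to the two statistical steps of TC. Let $u$ be continuous. The chain $x\to u\to y$ has the single statement $(x,y\mid u)$, so adding $x\to y$ is a silent extension. It changes the moral graph. Hence Markov blankets are not learnable, even when the causal order is known and only one variable is continuous.

Now add to both graphs a common child of $x$, $u$ and $y$. The extension is still silent, and both moral graphs are complete. Hence spurious links cannot be removed consistently even when the moral graph is given. Each step of TC therefore needs an assumption beyond faithfulness, whatever regression method or test it uses.

## 5 Discussion

The closest earlier results concern one CI statement, and we do not claim its hardness as new. Hiding information in remote digits is the device of Shah and Peters (2020). Baire category arguments for testability appear in Dembo and Peres (1994), and Boeken *et al.* (2026) apply them to CI. Our contribution is the exact criterion for graphs. It requires imitating an arbitrary silent extension while controlling every other dependence and independence, together with a matching estimator.

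Several ingredients have precedents. Azadkia and Chatterjee (2021) estimate a measure of conditional dependence consistently without distributional assumptions. Györfi *et al.* (2023) select spanning trees by comparing estimated dependences. Evans (2018, 2021) uses parity constructions with hidden variables, related to those in Lemmas A.2 and A.6. The factorization of moments in Lemma A.6 follows Drton and Richardson (2008), and the interpolation in Lemma A.5 follows Boeken *et al.* (2024). The graph theory behind Corollary 4.1 is known (Textor *et al.*, 2015; Markham *et al.*, 2022).

Continuity in Corollary 3.5 cannot be strengthened to Hölder continuity. For a positive density on the cube with Hölder exponent $\beta$, every true statement has $\Delta_k=O(2^{-\beta k})$. The threshold $1/k_n$ then decides all statements, even if $\beta$ is unknown. Neykov *et al.* (2021) give optimal rates for CI testing under smoothness assumptions.

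For mixed data, the necessity part of Theorem 3.2 uses discrete variables with infinite range and some zero probabilities. These two allowances cannot both be removed. Let $G$ consist of $A\to B\to C\to E$ and $B\leftarrow U\to E$, with only $U$ continuous. Adding $A\to E$ gives a silent extension $H$. Suppose that the discrete ranges are finite and that all $P(a)$ and $P(c\mid b)$ are positive. Under either graph, every interval $J$ satisfies

$$\sum_b\frac{P(a,b,c,e,U\in J)}{P(a)P(c\mid b)}=\int_JP(e\mid a,c,u)\,dP(u).$$

The left side can be estimated at rate $n^{-1/2}$, uniformly in $J$. It is free of $a$ under $G$, and depends on $a$ for some $c,e,J$ under faithfulness to $H$. So a constraint of the type found by Verma and Pearl (1990) separates the two graphs, although no variable is hidden. We leave the criterion for this restricted model open.

Finally, the comparison algorithm searches exhaustively, and we make no claim about its speed or its accuracy on small samples.

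## 6 Conclusion

Under the perfect map assumption alone, silent extensions are the only obstruction to consistent causal discovery. A question that is invariant under them is answered by one algorithm for all distributions, and any other question has no consistent estimator. For fully observed continuous data, only the marginal independences can be learned without prior knowledge, while knowing the number of arcs suffices to learn the whole equivalence class.

## A Appendix: Proofs

### A.1 Correctness of the Comparison Algorithm

**Lemma A.1** *For every $P$ and $s$, $\Delta_k(s;P)$ converges to a limit $\Delta(s;P)$, which is zero exactly when $s\in I(P)$. If $s\in I(P)$ has a discrete conditioning set, then $\Delta_k(s;P)=0$ for all $k$. Almost surely, $|\hat\Delta(s)-\Delta_{k_n}(s;P)|<n^{-1/4}$ for all large $n$.*

*Proof.* The partitions are nested and generate the Borel sets. For fixed $j$, martingale convergence shows that the inner sum of (1) tends to

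$$\mathbb E\sum_{a,b}\bigl|P(a,b\mid X_{\mathbf S})-P(a\mid X_{\mathbf S})P(b\mid X_{\mathbf S})\bigr|.$$

The inner sums are at most 2, so (1) converges. The limits vanish for all $j$ exactly when CI holds. A bounded cell contains at most one integer, which gives the second claim.

By Hoeffding's inequality and the Borel–Cantelli lemma, eventually all level-$k_n$ cell frequencies are within $n^{-1/3}$ of their probabilities. Each probability in (1) is then estimated within $n^{-1/3}\log n$. The function $uv/w$ has partial derivatives bounded by 1 on the convex set $0\le u,v\le w$, and each inner sum has at most $\log n$ terms. The total error is therefore at most $4n^{-1/3}\log^2n$. □

*Proof of Proposition 3.3.* By Lemma A.1, Step 2 eventually keeps exactly the graphs with $I_{\mathbf D}(H)=I_{\mathbf D}(G)$. The score of $G$ in Step 3 tends to zero. If $I(H)\not\subseteq I(G)$, the score of $H$ has a positive limit. There are finitely many possible sets $I(H)$, so eventually no such $H$ is returned. □

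### A.2 Necessity for Mixed Data

We use two elementary facts about families of variables indexed by $\mathbf V$.

- **(F1)** If $Y^0,Y^1,\dots$ are independent families and $W_v=(Y^j_v)_j$, then $I(W)=\bigcap_jI(Y^j)$. Indeed, the conditional law given $W_{\mathbf S}$ is the product of the separate conditional laws.
- **(F2)** If each $X_v$ is generated from $W_v$ with independent randomness and determines $W_v$, then $I(X)=I(W)$. Indeed, given $X_{\mathbf S}$, the pair $(W_x,W_y)$ has its law given $W_{\mathbf S}$. It is recoverable from $(X_x,X_y)$, which it generates coordinate by coordinate.

A *block* is a family $(Y_v)_{v\in\mathbf V}$ of finite-valued variables with rational joint probabilities. A *view* of it is a family $(\pi_v(Y_v))_v$, where $\pi_v$ is injective for every $v\in\mathbf D$. Thus a view can discard information only at continuous nodes. A view of a view is a view.

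**Lemma A.2** *Let $H$ be $G$ with one added arc $x\to y$, and suppose $G\preceq H$. For every block $Y$ Markov to $H$, some block Markov to $G$ has a view distributed as $(Y_v,J_v)_v$, where $J$ is Markov to $G$ and independent of $Y$.*

*Proof.* Choose $m$ so that we can write $Y_v=f_v(Y_{\mathbf{Pa}_H(v)},E_v)$, with values in $\mathbb Z_m$ and with independent noises $E_v$ uniform on $\mathbb Z_m$. From now on, parents and ancestors are taken in $G$. Put

$$A=\mathbf{An}(y),\qquad B=\mathbf{An}(x)\setminus A,\qquad B'=A\cap\bigl(\{x\}\cup\mathbf{Pa}(B)\bigr).$$

Then $Y_x$ is a function of $(E_w)_{w\in B}$ and $(Y_w)_{w\in B'}$. We shall make these quantities available to $y$ using only the arcs of $G$.

*Paths.* Fix $w\in B\cup B'$. In $H$ there is a directed path from $w$ to $y$ that ends with $x\to y$ and has all its interior nodes in $B$. These interior nodes are proper descendants of $w$ and lie outside $A$. They therefore avoid

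$$\mathbf S=\bigl(\mathbf D\cap\mathbf{An}(\{w,y\})\bigr)\setminus\{w,y\}.$$

So $w$ and $y$ are *d*-connected given $\mathbf S$ in $H$. Since $\mathbf S\subseteq\mathbf D$, they are also *d*-connected given $\mathbf S$ in $G$.

Choose an open path in $G$. Its colliders are ancestors of $\mathbf S$, so all its nodes lie in $\mathbf{An}(\{w,y\})$. Its interior noncolliders are outside $\mathbf S$, and hence continuous.

The colliders $c_1,\dots,c_k$, listed from $w$ to $y$, cut the path into segments numbered $0,\dots,k$. Each segment has a *top*, a node from which all arcs of the segment point away. A top is an interior noncollider unless it is $w$ or $y$.

The node $y$ is not a top. Otherwise the other end of its segment would be a proper descendant of $y$ lying in $\mathbf{An}(\{w,y\})$, which gives a cycle in $H$. If $w$ is a top, the other end of its segment must be an ancestor of $y$, and so $w\in B'$.

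*Transmission.* The top of segment $i$ draws a fresh uniform key $K_i\in\mathbb Z_m$, except that we put $K_0=Y_w$ if $w$ is a top. The interior nodes of the segment store copies of $K_i$. Each collider $c_i$ reads two keys from its parents and stores only their difference

$$R_i=K_{i-1}-K_i.$$

To *send* $R_i$ to a node means to store copies of it along a directed path to that node. There are three cases.

1. *$w\in B'$ and $w$ is a top.* All colliders are ancestors of $y$. Send every $R_i$ to $y$, which computes $K_k+\sum_iR_i=Y_w$.
2. *$w\in B'$ and $w$ is not a top.* Node $w$ also stores $R_0=Y_w-K_0$. Send $R_0,\dots,R_k$ to $y$, which again computes $K_k+\sum_iR_i=Y_w$.
3. *$w\in B$.* Send each $R_i$ to exactly one of $w$ and $y$. Both nodes can then compute
$$K_0-\sum_{i\text{ sent to }w}R_i\;=\;K_k+\sum_{i\text{ sent to }y}R_i.$$
Node $w$ uses this value as its noise $E_w$. Neither node stores it.

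Do this for all $w\in B\cup B'$, with independent keys and separate storage. Nodes outside $B$ draw their own noise. Node $y$ reconstructs $Y_x$, and every node $v$ computes and stores $Y_v$ using $f_v$. The content of each node is a function of the contents of its parents in $G$ and of fresh randomness. The contents therefore form a block Markov to $G$.

*The view.* Delete the keys stored at interior noncolliders, all of which are continuous. What remains at $v$ is $Y_v$ and a list $J_v$ of differences.

In case 3, the map from $(K_0,\dots,K_k)$ to $(E_w,R_1,\dots,R_k)$ is a bijection. Hence all the noises and all the differences from case 3 are independent and uniform, and $Y$ has the required law. Condition on these variables, which fixes $Y$. In cases 1 and 2 the differences are then a bijective image of the fresh keys, so they too are independent and uniform.

Thus the differences are i.i.d. and independent of $Y$. Each starts at one node and is copied along arcs of $G$, so $J$ is Markov to $G$. □

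**Corollary A.3** *If $G\preceq H$, some block Markov to $G$ has a view faithful to $H$.*

*Proof.* Take Chickering's sequence from $G$ to $H$. The sets $I(\cdot)$ decrease along it, so $I_{\mathbf D}(\cdot)$ is constant. Start from a block $Y$ faithful to $H$ and go backwards, applying Lemma A.2 at each arc addition. Reversals need no action.

We obtain a block Markov to $G$ with a view consisting of $Y$ and finitely many further blocks, all independent. Each of these is Markov to a graph of the sequence, and hence to $H$. Now apply (F1). □

We next make blocks rare, so that infinitely many of them fit into one integer. A *cone* of a DAG is the set of descendants of a parentless node. To *thin* a block at rate $\varepsilon>0$, switch each cone on independently with probability $\varepsilon$. Then replace $Y_v$ by a new blank symbol unless all cones containing $v$ are on.

**Lemma A.4** *DAGs with the same marginal independences have the same cones. Thinning preserves both being Markov and being faithful to a DAG with those cones.*

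*Proof.* Two nodes are marginally dependent exactly when they share a cone. In the graph of marginal dependences, the closed neighborhood of a node is thus the union of the cones containing it. Distinct parentless nodes are nonadjacent in that graph. So the cones are exactly the closed neighborhoods that are cliques, which proves the first claim.

The thinned block can be generated along the DAG. A parentless node is nonblank with probability $\varepsilon$, and any other node is nonblank exactly when all its parents are. Nonblank nodes use their original conditional laws. Hence the Markov property is preserved.

Finally, suppose that $(x,y\mid\mathbf S)$ holds after thinning. It still holds after conditioning on the product event that $x$, $y$ and all of $\mathbf S$ are nonblank. On that event these variables have their original law. So thinning creates no independence. □

*Proof of Theorem 3.2.* Proposition 3.3 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. Assume 4, with estimator $T_n$, and let $G\preceq H$ belong to $\mathcal C$.

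*The distributions.* Let $Z^0$ be a block faithful to $G$. For $j\ge1$, let $Z^j$ be the block of Corollary A.3 thinned at rate $2^{-j}$, and let $\bar Z^j$ be its view, with blanks kept blank. Take all the $Z^j$ independent. By Lemma A.4, $Z^j$ is Markov to $G$ and $\bar Z^j$ is faithful to $H$.

Block $j$ has a nonblank entry with probability at most $d2^{-j}$. Almost surely, then, the sequence $(Z^0_v,\bar Z^1_v,\bar Z^2_v,\dots)$ has finitely many nonblank entries. Encode it injectively by an integer $L_v$. Put $X_v=L_v$ for discrete $v$. For continuous $v$, put $X_v=L_v+U_v$, with independent $U_v$ uniform on $[0,1)$. Call the resulting law $Q_0$.

Fix $\ell$ such that every nonblank value of every $Z^j_v$ can be coded by $\ell$ bits. To *reveal block $j$ at position $N_j$*, overwrite the binary digits $N_j+1,\dots,N_j+\ell$ of $U_v$ with the code of $Z^j_v$, at every continuous node where $Z^j_v$ is nonblank. We shall choose the positions so that these windows are disjoint. Let $Q_j$ be the law with blocks $1,\dots,j$ revealed, and let $P$ be the law with all blocks revealed.

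These laws are countable mixtures of laws with densities, so they have densities. By (F1) and (F2), every $Q_j$ is faithful to $H$, while $P$ is faithful to $G$. Their total variation distance is at most $d2^{-j}$.

*Remote digits.* Fix $N_1,\dots,N_j$ and a measurable event $\mathcal A$ for $n$ observations. We claim that

$$Q_{j+1}^n(\mathcal A)\to Q_j^n(\mathcal A)\qquad\text{as }N_{j+1}\to\infty.\tag{2}$$

Condition on all block values in all $n$ observations. Under either law, the fractional parts then have a joint density bounded by a constant that does not depend on $N_{j+1}$. Their first $N_{j+1}$ digits have the same distribution under both laws. The indicator of $\mathcal A$ can be approximated in $L^1$ by functions of finitely many digits, so the conditional probabilities converge. Dominated convergence gives (2).

*Choice of positions.* Suppose that $N_1,\dots,N_j$ and $n_1<\dots<n_j$ have been chosen with

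$$Q_j^{n_i}\bigl(T_{n_i}=\varphi(H)\bigr)>1-1/i\qquad(i\le j).$$

Since $Q_j$ is faithful to $H$, some $n_{j+1}>n_j$ satisfies the same inequality with $i=j+1$. By (2), a large enough $N_{j+1}$ preserves all $j+1$ inequalities under $Q_{j+1}$.

Letting $j\to\infty$ gives $P^{n_i}(T_{n_i}=\varphi(H))\ge1-1/i$ for every $i$. But $P$ is faithful to $G$, so $T_n\to\varphi(G)$ in probability. Hence $\varphi(G)=\varphi(H)$. □

### A.3 Necessity for Regular Densities

Here $\mathbf D=\emptyset$, hidden nodes are allowed, and *polynomial* means trigonometric polynomial unless we say otherwise. For a positive continuous density $p$, the statement $(x,y\mid\mathbf S)$ holds exactly when its margins satisfy

$$p_{xy\mathbf S}\,p_{\mathbf S}=p_{x\mathbf S}\,p_{y\mathbf S}.\tag{3}$$

Call $\kappa\in\mathcal K(G)$ faithful if $p_\kappa$ is faithful to $G$.

**Lemma A.5** *The faithful tuples form a dense open subset of $\mathcal K(G)$. There are faithful polynomial tuples of bounded degree arbitrarily close to the constant tuple $1$.*

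*Proof.* The failure of (3) is an open condition, which gives openness.

Take a positive binary network faithful to $G$, and let it govern the first binary digit of each $\theta_w$, the other digits being uniform. Its conditional densities are step functions. Their Fejér means are positive, normalized and uniformly bounded, and they converge in $L^2$. Every failure of (3) therefore persists in a Fejér mean of high order. This gives a faithful polynomial tuple $g$.

For any $\kappa$, consider $(1-t)\kappa+tg$. At a fixed point $\theta$, the two sides of (3) are ordinary polynomials in $t$. For a statement outside $I(G)$, they differ at $t=1$ for some $\theta$. So all but finitely many $t\in[0,1]$ give faithful tuples. This proves density, and the choice $\kappa=1$ proves the last claim. □

**Lemma A.6** *Let $G$ and $H$ have the same marginal independences, and let $\varepsilon>0$. There is a positive polynomial density $q$, faithful to $H$, with $|q-1|\le\varepsilon$, and there are polynomial tuples $r^M\in\mathcal K(G)$ with $|r^M_w-1|\le\varepsilon$, such that each Fourier coefficient of $p_{r^M}$ equals that of $q$ for all large $M$.*

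*Proof.* We may assume $\varepsilon<1$. Let $e_0=1,e_1,e_2,\dots$ be the real orthonormal trigonometric basis, and put $e_\alpha=\prod_{v\in\mathbf V}e_{\alpha_v}(\theta_v)$. By Lemma A.5 applied to $H$, there are faithful densities

$$q=\sum_{\alpha\in\{0,\dots,m\}^{\mathbf V}}c_\alpha e_\alpha$$

with $m$ fixed and all $c_\alpha=\mathbb E_q e_\alpha$, $\alpha\ne0$, as small as we wish.

Let $G_\alpha$ be the subgraph of $G$ induced by the ancestors of the support of $\alpha$. Call $\alpha\ne0$ *connected* if $G_\alpha$ is connected. The components of $G_\alpha$ split each $\alpha$ uniquely into connected indices $\alpha^1,\dots,\alpha^s$ whose graphs are disjoint.

Nodes in different parts have no common ancestor in $G$, and therefore none in $H$. So the parts are mutually independent under $q$, and

$$c_\alpha=c_{\alpha^1}\cdots c_{\alpha^s}.\tag{4}$$

For each connected $\alpha$ and each arc $a$ of $G_\alpha$, with tail $u$, put

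$$h_{\alpha,a}=\sqrt2\cos\bigl(2\pi M^{i(\alpha,a)}\theta_u\bigr),$$

where $M$ is an integer and the exponents $i(\alpha,a)$ are distinct positive integers. Choose reals $\eta_{\alpha,w}$, for $w\in G_\alpha$, with equal absolute values and product $c_\alpha$. Setting $\alpha_w=0$ at hidden nodes, define

$$r_w^M=1+\sum_{\substack{\alpha\text{ connected}\\ w\in G_\alpha}}\eta_{\alpha,w}\,e_{\alpha_w}(\theta_w)\prod_{\substack{a\text{ arc of }G_\alpha\\ a\text{ incident to }w}}h_{\alpha,a}.\tag{5}$$

This depends only on $\theta_w$ and $\theta_{\mathbf{Pa}(w)}$. If the $c_\alpha$ are small enough, then $|q-1|\le\varepsilon$ and $|r^M_w-1|\le\varepsilon$ for every $M$.

For large $M$, a relation $j_0+\sum_ij_iM^i=0$ with bounded integer coefficients forces all of them to vanish. Consequently, when we integrate a fixed polynomial times bounded powers of the $h_{\alpha,a}$, these functions act as independent variables of mean 0 and variance 1, independent of the fixed polynomial.

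Each $w\in G_\alpha$ either has $\alpha_w\ne0$ or is the tail of an arc of $G_\alpha$. So every term of the sum in (5) integrates to zero in $\theta_w$, and $r^M\in\mathcal K(G)$ for large $M$.

Now fix $\beta$ and expand $\int e_\beta\prod_wr^M_w$. In each term, every node chooses either the constant 1 or one index $\alpha$. The term vanishes if some $h_{\alpha,a}$ occurs exactly once, that is, if exactly one end of $a$ chooses $\alpha$. Since $G_\alpha$ is connected, in a surviving term either all of its nodes choose $\alpha$ or none does.

The surviving terms thus correspond to collections of connected indices with disjoint graphs. By (4), they sum to $\int e_\beta\sum_\alpha c_\alpha e_\alpha=\int e_\beta q$. □

*Proof of Theorem 3.4.* Let $\Omega=\{\kappa:p_\kappa\in\mathcal B\}$, an open subset of $\mathcal K(G)$. For $j\ge1$, the set

$$O_j=\{\kappa\in\Omega:\ P^n_\kappa(T_n=a)>1-1/j\text{ for some }n\ge j\}$$

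is open. By Lemma A.5 and Baire's theorem, it suffices to show that each $O_j$ is dense in $\Omega$.

Polynomial tuples are dense by Fejér's theorem, so fix a polynomial $\kappa\in\Omega$ and write $p=p_\kappa$. Let $m$ bound the degree, in each variable, of every $\kappa_w$ and of their product. Fix an integer $N>4m$. Take $q$ and $r^M$ from Lemma A.6 with a small $\varepsilon$, and put

$$f(\theta)=p(\theta)\,q(N\theta),\qquad \kappa^M_w(\theta)=\kappa_w(\theta)\,r^M_w(N\theta).$$

For polynomials $g,h$ in one variable with $\deg g<N$, we have $\int g(\theta)h(N\theta)\,d\theta=\int g\int h$. Applying this one coordinate at a time gives three facts:

- $\kappa^M\in\mathcal K(G)$;
- $p_{\kappa^M}(\theta)=p(\theta)\,p_{r^M}(N\theta)$;
- $f$ is a density with margins $f_{\mathbf A}(\theta)=p_{\mathbf A}(\theta)\,q_{\mathbf A}(N\theta)$.

For small $\varepsilon$, we have $f\in\mathcal B$, and all the $\kappa^M$ lie in any prescribed neighborhood of $\kappa$.

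We claim that $f$ is faithful to $H$. A statement in $I(H)\subseteq I(G)$ satisfies (3) for both $p$ and $q$, and hence for $f$.

Conversely, suppose that (3) holds for $f$. Write its two sides as $g,g'$ for $p$ and as $h,h'$ for $q$, so that $g(\theta)h(N\theta)=g'(\theta)h'(N\theta)$. The degrees of $g$ and $g'$ are less than $N/2$. Comparing Fourier coefficients therefore gives $g(\theta)h(\zeta)=g'(\theta)h'(\zeta)$ for all $\theta$ and $\zeta$. Since $\int g=\int g'=\int p_{\mathbf S}^2>0$, we obtain $h=h'$. So the statement lies in $I(q)=I(H)$, which proves the claim.

By hypothesis, there is then an $n\ge j$ for which $T_n=a$ has probability greater than $1-1/j$ under $f$. The densities $p_{\kappa^M}$ are uniformly bounded, and their Fourier coefficients converge to those of $f$. The same holds for their $n$-fold products, which therefore converge weakly in $L^2$. Testing against the indicator of $\{T_n=a\}$ shows that $\kappa^M\in O_j$ for large $M$. □

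### A.4 The Corollaries

*Proof of Corollary 4.1.* Silent extensions preserve marginal independences, which gives sufficiency. For necessity, let $U$ be the graph of marginal dependences of $G$. It suffices to find a silent extension of $G$ whose *d*-separations depend only on $U$.

With hidden nodes allowed, take the DAG that has one hidden common parent for each edge of $U$ and no other arcs. It has the same marginal independences as $G$. It separates $x$ and $y$ given $\mathbf S$ exactly when they lie in different components of $U$ restricted to $\mathbf S\cup\{x,y\}$. These components have disjoint ancestor sets in $G$, so the separation also holds in $G$.

Without hidden nodes, let $R(v)$ be the set of parentless ancestors of $v$. Order the nodes by $|R(v)|$, breaking ties by a topological order of $G$. Let $\bar G$ contain $x\to y$ whenever $x$ precedes $y$ and $R(x)\subseteq R(y)$. Then $\bar G$ contains $G$. Two nodes with a common ancestor in $\bar G$ have intersecting sets $R$, so $G\preceq\bar G$.

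The skeleton of $\bar G$ consists of the pairs with comparable sets $R$. An unshielded triple $x-z-y$ is a V-structure exactly when $R(z)$ contains both $R(x)$ and $R(y)$. Finally, $R(x)\subseteq R(y)$ exactly when the closed neighborhood of $x$ in $U$ is contained in that of $y$. Hence $U$ determines $I(\bar G)$. □

*Proof of Corollary 4.2.* Let $G\preceq H$. Pairs that are separable in $H$ are separable in $G$, so the skeleton of $G$ is contained in that of $H$. If the skeletons are equal, the graphs are equivalent. Indeed, a set that separates the ends of an unshielded triple in $H$ also does so in $G$, and in each graph it omits the middle node exactly when that node is a collider.

It remains to show that the skeletons are equal in each class. In class 1 they have the same size. In class 2, the ends of a link of $H$ missing from $G$ would lie in different components of $G$, giving a marginal independence that $H$ lacks. In class 3, every nonadjacent pair of $G$ is separated by the parents of one of its members. These parents are discrete, so the pair is also nonadjacent in $H$. Theorem 3.2 now applies. □

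## Bibliography

M. Azadkia and S. Chatterjee, 2021. *A simple measure of conditional dependence*. Annals of Statistics, 49

P. Boeken, P. Forré and J. M. Mooij, 2024. *Are Bayesian networks typically faithful?* arXiv preprint

P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij, 2026. *Topological criteria for hypothesis testing with finite-precision measurements*. arXiv preprint

D. M. Chickering, 2002. *Optimal structure identification with greedy search*. Journal of Machine Learning Research, 3

A. Dembo and Y. Peres, 1994. *A topological criterion for hypothesis testing*. Annals of Statistics, 22

M. Drton and T. S. Richardson, 2008. *Binary models for marginal independence*. Journal of the Royal Statistical Society B, 70

R. J. Evans, 2018. *Margins of discrete Bayesian networks*. Annals of Statistics, 46

R. J. Evans, 2021. *Dependency in DAG models with hidden variables*. In *Proc. of UAI*

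L. Györfi, A. Kontorovich and R. Weiss, 2023. *Tree density estimation*. IEEE Transactions on Information Theory, 69

S. L. Lauritzen, 1996. *Graphical Models*. Oxford University Press

D. Margaritis, 2005. *Distribution-free learning of Bayesian network structure in continuous domains*. In *Proc. of AAAI*

A. Markham, D. Deligeorgaki, P. Misra and L. Solus, 2022. *A transformational characterization of unconditionally equivalent Bayesian networks*. In *Proc. of PGM*

C. Meek, 1995. *Strong completeness and faithfulness in Bayesian networks*. In *Proc. of UAI*

M. Neykov, S. Balakrishnan and L. Wasserman, 2021. *Minimax optimal conditional independence testing*. Annals of Statistics, 49

J.-P. Pellet and A. Elisseeff. *Partial Correlation- and Regression-Based Approaches to Causal Structure Learning*. Technical report, IBM Research

J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman, 2003. *Uniform consistency in causal inference*. Biometrika, 90

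R. D. Shah and J. Peters, 2020. *The hardness of conditional independence testing and the generalised covariance measure*. Annals of Statistics, 48

P. Spirtes, C. Glymour and R. Scheines, 1993. *Causation, Prediction, and Search*. Springer

J. Textor, A. Idelberger and M. Liśkiewicz, 2015. *Learning from pairwise marginal independencies*. In *Proc. of UAI*

T. Verma and J. Pearl, 1990. *Equivalence and synthesis of causal models*. In *Proc. of UAI*
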